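# The coverage cost of tuning Berger–Boos calibration in constrained linear inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stanley, Batlle, Patil, Owhadi and Kuusela calibrate likelihood ratio intervals by spending part $\eta$ of the error budget $\alpha$ on a preliminary confidence set. They ask for a data-driven $\eta$ that optimizes expected length and preserves coverage. We show that this is impossible in general, even with a linear-Gaussian model, polyhedral constraints, a linear functional and exact quantiles. For fixed $\alpha<1/2$, we construct problems with $n$ observations in which every $1-\alpha$ confidence interval is, at some parameter, at least $n^{3/8-o(1)}$ times longer in expectation than the best-tuned sliced Berger–Boos interval. Any interval that stays within a constant factor has worst-case coverage at most $(1-\alpha)^2+o(1)$. For $\alpha\le0.1$ this threshold is exact: every rule for choosing $\eta$ has coverage at least $(1-\alpha)^2-o(1)$ as $n\to\infty$, uniformly over linear-Gaussian polyhedral problems. The parameter dimension in our examples is far larger than $n$.

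**Keywords.** uncertainty quantification, frequentist coverage, likelihood ratio test, adaptation lower bounds

## 1. Introduction

We study the observation model
$$y=Kx^*+\xi,\qquad \xi\sim\mathcal N(0,I_n),\qquad x^*\in\mathcal X,$$
where $\mathcal X\subseteq\mathbb R^p$ is a polyhedron and the target is a linear functional $\varphi(x^*)$. We call $(K,\mathcal X,\varphi)$ a *problem of size $n$*. Neither $p$ nor the rank of $K$ is restricted. A possibly randomized interval $I$ has *miscoverage at most $\beta$* if
$$\mathbb P_x(\varphi(x)\in I(y))\ge1-\beta\quad\text{for all }x\in\mathcal X.$$

### 1.1. Context and related work

Batlle et al. [2] refuted the Burrus conjecture and calibrated constrained intervals by the largest quantile of the log-likelihood ratio (LLR). Batlle et al. [3] extend this to several functionals. Following Berger and Boos [4], Stanley et al. [1] maximize the $1-\gamma$ quantile only over a $1-\eta$ confidence set, and prove validity when $\eta+\gamma\le\alpha$. Their experiments show that length depends on $\eta$. Choosing $\eta$ from the data is the first open problem in their conclusion [1, Sections 3.1 and 7].

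Such two-step methods are common in econometrics [5, 6]. The splitting penalty can sometimes be reduced by problem-specific calibration [7] or additional structure [8], and a deterministic split can be optimized in a particular model [9]. Hegazy et al. [10] study selection among conformal sets and give examples in which their coverage bound is tight. Our lower bounds apply to all intervals, including those not obtained by selection.

Cai and Low [11] characterize how well intervals can adapt over convex parameter classes. Our benchmark is pointwise, as in [12]. We know of no earlier lower bound for tuning the intervals of [1], or any improvement on the union bound for their coverage after arbitrary tuning.

### 1.2. Approach and contributions

We compare an interval with an oracle that knows the best $\eta$ for the true parameter. Let $R_n(\beta)$ be the worst-case ratio of expected lengths that is unavoidable when miscoverage $\beta$ is allowed. For fixed $\alpha<1/2$, fixed $\beta>0$ and large $n$, we prove the following.

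| Allowed miscoverage | $R_n(\beta)$ |
|---|---|
| $\beta<\alpha$ | between $c\sqrt n/\log^5n$ and $C\sqrt n$ |
| $\beta=\alpha$ | between $n^{3/8-o(1)}$ and $C\sqrt n$ |
| $\alpha<\beta<2\alpha-\alpha^2$ | at least $\exp(c\sqrt{\log n})$ |
| $\beta>2\alpha-\alpha^2$, with $\alpha\le0.1$ | at most $1$ |
| $\beta\ge2\alpha$ | at most $1$ |

The lower bounds come from a problem with two families of parameters. Short intervals on one family need almost the whole budget in the first stage, and on the other they need it in the second. Any interval must pay both costs at a third family. The matching coverage bound uses the monotonicity of the LLR along normal rays of the null set.

Section 2 fixes definitions, Section 3 states the results, and Section 4 builds the example. Section 5 concludes. All proofs are in the appendix.

## 2. Statistical preliminaries

Write $\Psi$ and $\psi$ for the standard normal distribution function and density, and $z_a$ and $\chi^2_{n,a}$ for upper $a$-quantiles. The LLR is
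$$\lambda(\mu,y)=\min_{x\in\mathcal X,\ \varphi(x)=\mu}\|y-Kx\|^2-\min_{x\in\mathcal X}\|y-Kx\|^2 .$$
Its quantile function and the Berger–Boos set are
$$Q_x(1-\gamma)=\inf\{q:\mathbb P_x(\lambda(\varphi(x),y)\le q)\ge1-\gamma\},$$
$$\mathcal B_\eta=\{x\in\mathcal X:\|y-Kx\|^2\le\chi^2_{n,\eta}\}.$$
With $\sup\emptyset=-\infty$, the sliced interval of [1] is
$$C_{\eta,\gamma}(y)=\operatorname{conv}\Big\{\mu:\lambda(\mu,y)\le\sup_{x\in\mathcal B_\eta,\ \varphi(x)=\mu}Q_x(1-\gamma)\Big\}.$$
It has miscoverage at most $\eta+\gamma$ [1, Lemma 3.1], and it is contained in the global interval of [1].

Fix $\alpha\in(0,1/2)$. The *oracle length* is
$$L(x)=\inf_{0<\eta<\alpha}\mathbb E_x|C_{\eta,\alpha-\eta}|.$$
The *regret* of $I$ is the least $\varrho$ such that $\mathbb E_x|I|\le\varrho L(x)$ whenever $L(x)<\infty$. We define $R_n(\beta)$ as the supremum, over problems of size $n$, of the infimal regret among intervals with miscoverage at most $\beta$. Thus the interval may be tailored to the problem, at any computational cost.

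**Proposition 2.1.** *In every problem:*

1. *For any data-dependent $\hat\eta\in(0,\alpha)$, we have $C_{\hat\eta,\alpha-\hat\eta}\supseteq C_{\alpha,\alpha}$. The latter interval has regret at most $1$ and miscoverage at most $2\alpha$.*
2. *For fixed $\eta,\gamma\in(0,1)$, the regret of $C_{\eta,\gamma}$ is at most $C(\alpha,\eta)\sqrt n$.*

## 3. Limits of data-adaptive calibration

### 3.1. Choosing the Berger–Boos parameter

**Theorem 3.1 (Cost of tuning).** *Fix $\alpha\in(0,1/2)$. For all large $n$ there is a problem of size $n$, with $\mathcal X$ a probability simplex and $\varphi$ the sum of a subset of the coordinates, in which the following hold.*

1. *For fixed $\beta<2\alpha-\alpha^2$, every interval with miscoverage at most $\beta$ has regret at least $\exp(c\sqrt{\log n})$.*
2. *Every interval with miscoverage at most $\alpha$ has regret at least $n^{3/8-o(1)}$.*
3. *For fixed $\eta\in(0,\alpha)$, the interval $C_{\eta,\alpha-\eta}$ has regret at least $c\sqrt n/\log^5n$. So does every interval with miscoverage at most a fixed $\beta<\alpha$.*

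*Here $c>0$ and the required size of $n$ depend only on the fixed levels.*

Part 2 answers the question of [1] negatively. Part 3 matches Proposition 2.1 up to logarithms. The next theorem shows that the level in part 1 is exact at confidence 90% and above.

**Theorem 3.2 (Coverage after arbitrary tuning).** *Fix $\alpha\in(0,0.1]$. Uniformly over problems of size $n$ and $x\in\mathcal X$,*
$$\mathbb P_x(\varphi(x)\in C_{\alpha,\alpha})\ge(1-\alpha)^2-o(1)\qquad(n\to\infty).$$
*The same bound therefore holds for every rule $\hat\eta$.*

Combining these results gives the threshold.

**Corollary 3.3.** *Let $\alpha\in(0,0.1]$. Then $R_n(\beta)\to\infty$ for $\beta<2\alpha-\alpha^2$, and $R_n(\beta)\le1$ for $\beta>2\alpha-\alpha^2$ and all large $n$.*

For example, the threshold coverage for matching the best-tuned 95% interval is 90.25%.

### 3.2. Sharpness of the uncertainty budget

One might hope that the union bound $\eta+\gamma$ is wasteful, so that another method could attain comparable lengths with better coverage. In the worst case, at most $\eta\gamma$ can be saved.

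**Theorem 3.4.** *Fix $\eta,\gamma\in(0,1/2)$ and $\beta<\eta+\gamma-\eta\gamma$. There is $c>0$ such that, for all large $n$, some problem of size $n$ satisfies*
$$\sup_x\frac{\mathbb E_x|I|}{\mathbb E_x|C_{\eta,\gamma}|}\ge\exp(c\sqrt{\log n})$$
*for every interval $I$ with miscoverage at most $\beta$.*

Taking $I=C_{\eta,\gamma}$ shows that the condition $\gamma\le\alpha-\eta$ of [1] cannot be relaxed beyond $\gamma\le(\alpha-\eta)/(1-\eta)$. For the values $\alpha=0.32$ and $\eta=0.01$ used there, no general theorem can raise $\gamma$ from $0.31$ to $0.314$.

## 4. Construction methodology

Fix $\gamma\in(0,1/2)$, take $n$ large, and set
$$\ell=\log n,\qquad N=\lfloor n/\ell^6\rfloor,\qquad m=n-2N,$$
$$t=n^{1/6},\qquad\varepsilon=n^{-1/7},\qquad\delta=100\ell^2/\sqrt N,\qquad\vartheta=\sqrt{2\ell/m}.$$
Split observations as $y=(u,w,v)\in\mathbb R^N\times\mathbb R^N\times\mathbb R^m$, and means as $\theta=(\theta_u,\theta_w,\theta_v)$.

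A quantity is *negligible* if it is $O(n^{-A})$ for every $A$. An event holds *typically* if its complement has negligible probability, uniformly over the means considered. For a standard Gaussian $\xi$ in dimension $d\in\{N,m\}$ and a fixed vector $a$, typically
$$\|a+\xi\|^2=d+\|a\|^2+O(\ell\sqrt d+\ell\|a\|).\tag{1}$$

### 4.1. Three families of means

We first build a mixture that contains a fraction of about $\gamma$ of pure noise, although all its means are far from zero. Put
$$T=t-z_\gamma-\varepsilon,\qquad J=\lceil\exp(T^2/2-\ell^2)\rceil.$$

**Lemma 4.1.** *There are unit vectors $U_1,\dots,U_J\in\mathbb R^N$ such that $W=J^{-1}\sum_j\mathcal N(tU_j,I)$ is a sum $W'+W''$ of nonnegative measures, where $W'\le\gamma\,\mathcal N(0,I)$ and $W'$ has mass at least $\gamma-n^{-1/8}$. For standard Gaussian $\xi$, typically $\max_j|\langle\xi,U_j\rangle|\le T$.*

Define three priors with independent blocks. In each, $\theta_u\sim\mathcal N(0,I_N/10)$.

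| Prior | $\theta_w$ | $\theta_v$ |
|---|---|---|
| $\Pi_0$ | uniform on $\{tU_j\}$ | $0$ |
| $\Pi_1$ | uniform on $\{tU_j\}$ | $\mathcal N(0,\vartheta I_m)$ |
| $\Pi_2$ | $0$ | $0$ |

Let $P_i=\Pi_i*\mathcal N(0,I_n)$. We replace these priors by finite sets. The $u$-block will make convex combinations of their points detectable.

**Lemma 4.2.** *There are disjoint sets $\mathcal A_i\subset\operatorname{supp}\Pi_i$, each of size at most $\lceil e^{N/20}\rceil$ and with union $\mathcal A$, such that:*

1. *Every $\theta\in\mathcal A$ has $\|\theta\|^2\le N$ and $\big|\|\theta_u\|^2-N/10\big|\le\ell\sqrt N$. Distinct points have $\langle\theta_u,\theta'_u\rangle\le N/20$. On $\mathcal A_1$, $\big|\|\theta_v\|^2-\vartheta m\big|\le\ell^2$.*
2. *The uniform mixture of $\mathcal N(\theta,I)$ over $\mathcal A_i$ is at negligible total variation distance from $P_i$.*
3. *Under each mean in $\mathcal A_1$, typically $\min_{\theta'\in\mathcal A_0}\|u-\theta'_u\|^2\ge N-3\ell^2\sqrt N$.*

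### 4.2. Shaping the likelihood ratio

Let $[s]=\min(1,\max(0,s))$ and $g(w)=\max_j\langle w,U_j\rangle$. For $w\ne0$ define $F=F_1(1+F_2)$, where
$$F_1(y)=\Big[2+\frac{N\|u\|^2/\|w\|^2-1.1N}{\ell^2\sqrt N}\Big],\qquad F_2(y)=\Big[2-\frac4\varepsilon\Big(\frac{\sqrt N g(w)}{\|w\|}-T\Big)\Big].$$
We add columns to the forward matrix that make the LLR comparable to $\mu F(y)$.

Choose a smooth $\tilde F\ge0$ on the unit sphere, within $n^{-2}$ of $F$ wherever the $w$-block has norm at least $1/n$. For small $\kappa>0$, the function $1+\kappa\tilde F$ is the support function of a convex body, being a $C^2$-small perturbation of that of the unit ball. Put $r=4N/\sqrt n$. Choose polytopes $S_0$ and $S_1$ whose support functions at unit vectors $\nu$ are within $\kappa^2$ of
$$r\|\nu_v\|+1+\kappa\tilde F(\nu)\qquad\text{and}\qquad r\|\nu_v\|+1,$$
respectively. For small $\kappa$, their points have norm at most $r+2\le\sqrt N$, and their $u$- and $w$-blocks have norm at most $2$.

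The matrix $K$ has two groups of columns:

- group 0 consists of the vertices of $S_0$ and all points of $\mathcal A$;
- group 1 consists of the vertices of $S_1$ and a second copy of $\mathcal A_0$.

Let $\mathcal X$ be the probability simplex and $\varphi(x)$ the total weight of group 1. We identify $\theta\in\mathcal A$ with the corresponding vertex in group 0, where $\varphi=0$. Define
$$\mathcal G=\Big\{y:\|v\|\ge0.9\sqrt n,\ \|y\|\le1.1\sqrt n,\ \|w\|\ge1,\ \max_{\theta\in\mathcal A}|\langle\theta,y\rangle|\le2N\Big\}.$$

**Lemma 4.3.** *Under every $x\in\mathcal X$, typically $y\in\mathcal G$. If $\kappa=\kappa(n)$ is small enough, then $\Lambda=\lambda/(2\kappa\sqrt n)$ satisfies*
$$0.8\mu F(y)-1/n\le\Lambda(\mu,y)\le1.1\mu F(y)+1/n\qquad(y\in\mathcal G,\ 0\le\mu\le1).$$

### 4.3. Interval lengths

**Lemma 4.4.** *On $\mathcal A_1$, for fixed $\eta\in(0,1/2)$ and any $\gamma'\ge1/n$,*
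$$\mathbb E_\theta|C_{\eta,\gamma'}|\le n^{-1/2}\exp\big((z_\eta+o(1))\sqrt\ell\big).\tag{2}$$
*On $\mathcal A_2$, for any $\eta$ and any $\gamma'\ge\gamma-1/n$,*
$$\mathbb E_\theta|C_{\eta,\gamma'}|\le2\delta.\tag{3}$$

**Lemma 4.5.** *Let $I$ have miscoverage at most $\beta$, and put*
$$b_i=\max_{\theta\in\mathcal A_i}\mathbb E_\theta|I|,\qquad a=\frac{\beta-\gamma+\gamma b_2+2n^{-1/8}}{1-\gamma}.$$
*Then $a\ge n^{-1/8}/2$. If $a\le1/2$, then, uniformly in $I$,*
$$b_1\ge\tfrac13\Psi\big(z_a-\sqrt\ell-o(1)\big).$$

The number $a$ is the budget left for $\mathcal A_1$ once $I$ has paid for being short on $\mathcal A_2$.

## 5. Conclusion and future work

Oracle tuning of the Berger–Boos parameter cannot in general retain nominal coverage. For $\alpha\le0.1$, the threshold coverage is $(1-\alpha)^2$.

Several questions remain open. For $0.1<\alpha<1/2$, we only locate the threshold between $1-2\alpha$ and $(1-\alpha)^2$. At nominal coverage, we only locate the regret exponent between $3/8$ and $1/2$. Finally, our lower bounds are asymptotic and use designed matrices with very many columns. They do not exclude useful tuning rules for a particular unfolding model.

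# Appendix

**Organization.** Appendix A proves Proposition 2.1. Appendix B proves the lemmas of Section 4, and Appendix C deduces the lower bounds. Appendix D proves Theorem 3.2 and uses its own local notation.

## A. Proof of Proposition 2.1

For $\eta\in(0,\alpha)$ we have $\mathcal B_\eta\supseteq\mathcal B_\alpha$ and $Q_x(1-\alpha+\eta)\ge Q_x(1-\alpha)$. This gives part 1.

Part 2 is a standard local modulus argument [12, 13]. Fix $x$, and let $\omega(s)$ be the length of
$$\{\varphi(x'):x'\in\mathcal X,\ \|K(x'-x)\|\le s\}.$$
By Neyman–Pearson, a $1-\alpha$ interval contains each point of the set with $s=1$ with $\mathbb P_x$-probability at least $\Psi(z_\alpha-1)$. Hence $L(x)\ge\Psi(z_\alpha-1)\omega(1)$.

Convexity gives $\omega(s)\le(1+s)\omega(1)$. Since $C_{\eta,\gamma}\subseteq\varphi(\mathcal B_\eta)$,
$$\mathbb E_x|C_{\eta,\gamma}|\le\Big(1+\sqrt n+\sqrt{\chi^2_{n,\eta}}\Big)\omega(1).\qquad\square$$

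## B. Proofs in Section 4

We use Cramér's moderate deviation theorem in the following form. Both tails of $(\chi^2_m-m)/\sqrt{2m}$ equal the corresponding normal tails times $1+o(1)$, uniformly over arguments of size $O(\sqrt\ell)$. For bounded $z$,
$$\Psi(z-\sqrt\ell+o(1))=n^{-1/2}\exp\big((z+o(1))\sqrt\ell\big).\tag{4}$$

### B.1. Proof of Lemma 4.1

The last claim follows from $2Je^{-T^2/2}\le4e^{-\ell^2}$. For the first, we truncate the likelihood ratio, as in sparse detection [14].

Draw the $U_j$ independently and uniformly from the sphere. Set $T'=T-\varepsilon$ and
$$f(s)=e^{ts-t^2/2}\mathbf 1\{s\le T'\}\le e^{T'^2/2},\qquad V(w)=\frac1J\sum_jf(\langle w,U_j\rangle).$$
The density of $W$ with respect to $\mathcal N(0,I)$ is at least $V$. Let $\bar V=\mathbb E_UV$. In $L^1(\mathcal N(0,I))$, Cauchy–Schwarz gives
$$\mathbb E_U\|V-\bar V\|_1\le(e^{T'^2/2}/J)^{1/2}.$$
This is negligible because $T\varepsilon\sim n^{1/42}$.

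The measure $\bar V\,d\mathcal N(0,I)$ is rotation invariant, with mass $\Psi(T'-t)=\gamma-O(\varepsilon)$. After normalization, its squared radius is distributed as $Z^2+\chi^2_{N-1}$, where $Z$ is an independent $\mathcal N(t,1)$ variable conditioned on $Z\le T'$.

The $\chi^2_{N-1}$ density is unimodal with maximum $O(N^{-1/2})$, so a shift by $s$ changes its law by $O(|s|/\sqrt N)$ in total variation. The normalized measure is therefore within $O(t^2/\sqrt N)=o(\varepsilon)$ of $\mathcal N(0,I)$.

Thus some choice of the $U_j$ has $\|V-\gamma\|_1=O(\varepsilon)=o(n^{-1/8})$. Take $dW'=\min(V,\gamma)\,d\mathcal N(0,I)$. $\square$

### B.2. Proof of Lemma 4.2

We use the soft covering bound (see [15]). For a prior $\Pi$, let $P=\Pi*\mathcal N(0,I)$ and $\iota(\theta,y)=\log\frac{d\mathcal N(\theta,I)}{dP}(y)$. The Gaussian mixture $\hat P$ over $M$ independent draws from $\Pi$ satisfies
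$$\mathbb E\,\mathrm{TV}(\hat P,P)\le\mathbb P(\iota(\theta,\theta+\xi)>h)+\tfrac12\sqrt{e^h/M}\quad\text{for every }h.$$
This follows by splitting $e^\iota$ at $e^h$ and bounding the variance of the lower part.

Put $h_0=\frac N2\log1.1<0.048N$. For our priors, $\iota$ is a sum over blocks. The $u$-block contributes
$$\iota_u(\theta_u,u)=h_0+\|u\|^2/2.2-\|u-\theta_u\|^2/2,$$
which is typically $h_0+O(\ell\sqrt N)$. The $w$-block contributes at most $\log J\le t^2$. The $v$-block contributes only under $\Pi_1$, where it gives
$$\frac m2\log(1+\vartheta)+\frac{\|v\|^2}{2(1+\vartheta)}-\frac{\|v-\theta_v\|^2}2.$$
This is typically $O(\ell\sqrt n)=o(N)$.

Independently draw $M_0=\lceil e^{h_0+\ell^2\sqrt N}\rceil$ points from $\Pi_0$, and $\lceil e^{N/20}\rceil$ points from each of $\Pi_1$ and $\Pi_2$. The three expected total variation errors are negligible. So is the expected fraction of each sample that violates the norm conditions in part 1.

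Given a point that satisfies those conditions, an independent point violates the inner product condition with probability at most $e^{-(1/8-o(1))N}$. There are $O(e^{N/10})$ pairs, so with probability $1-o(1)$ no such violation occurs.

Under a sampled mean from $\Pi_1$, the vector $u$ is marginally $\mathcal N(0,1.1I)$ and is independent of the sample from $\Pi_0$. Each $e^{\iota_u(\theta'_u,u)}$, for $\theta'$ in that sample, has mean one. Except with probability $e^{-\ell^2}$, all of them are therefore at most $M_0e^{\ell^2}$. Rearranging and using (1) gives the inequality in part 3, with negligible average failure probability.

By Markov's inequality, we may fix samples that have no pair violation and in which all these errors are at most one negligible number $\epsilon_*$. Delete the points that violate the norm conditions. Also delete the points from $\Pi_1$ whose failure probability in part 3 exceeds $\sqrt{\epsilon_*}$. Only a negligible fraction of each sample is removed, so all three claims hold. $\square$

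### B.3. Proof of Lemma 4.3

Every column of $K$ has norm at most $\sqrt N$. The first claim follows from (1) and the union bound
$$\mathbb P\Big(\max_{\theta\in\mathcal A}|\langle\theta,\xi\rangle|>N\Big)\le2|\mathcal A|e^{-N/2}.$$

The image of the slice $\{\varphi=\mu\}$ is
$$D_\mu=(1-\mu)\operatorname{conv}(S_0\cup\mathcal A)+\mu\operatorname{conv}(S_1\cup\mathcal A_0).$$
For $y\in\mathcal G$, put $y^\circ=y-(0,0,rv/\|v\|)$ and $\nu=y^\circ/\|y^\circ\|$. Every $\theta\in\mathcal A$ satisfies
$$\langle\theta,y^\circ\rangle\le2N+r\sqrt N\le3N\le r(\|v\|-r).$$
Hence $\langle\theta,\nu\rangle\le r\|\nu_v\|$, and the points of $\mathcal A$ do not affect either support function in direction $\nu$.

The distance from an exterior point $y$ to a convex body with support function $h$ is $\max_{\|\nu'\|=1}\{\langle\nu',y\rangle-h(\nu')\}$. Taking $\nu'=\nu$ gives the lower bound in
$$\operatorname{dist}(y,D_\mu)=\|y^\circ\|-1-\kappa(1-\mu)\tilde F(\nu)+O(\kappa^2).\tag{5}$$
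For the upper bound, use $D_\mu\supseteq(1-\mu)S_0+\mu S_1$, the Lipschitz continuity of $\tilde F$, and
$$\langle\nu',y\rangle-r\|\nu'_v\|\le\langle\nu',y^\circ\rangle=\|y^\circ\|\big(1-\|\nu'-\nu\|^2/2\big).$$
For fixed $n$, the error in (5) is uniform in $y\in\mathcal G$ and $\mu$. Since $\tilde F\ge0$,
$$\lambda(\mu,y)=2\kappa\mu(\|y^\circ\|-1)\tilde F(\nu)+O(\kappa^2).$$
Finally, $0.8\sqrt n\le\|y^\circ\|-1\le1.1\sqrt n$. Also $F(\nu)=F(y)$, because $F$ depends only on the direction of $(u,w)$, so $|\tilde F(\nu)-F(y)|\le n^{-2}$. Take $\kappa$ small. $\square$

### B.4. Proof of Lemma 4.4

We bound the probability that some $\mu\ge\delta$ is accepted. Consider $x$ with $\varphi(x)=\mu\ge\delta$. Let $\omega_\theta$ be its weight on $\theta\in\mathcal A$, with the two copies merged. Call $x$ *mixed* if $\max_\theta\omega_\theta\le1-\delta$, and *pure* otherwise.

**Mixed points.** By Lemma 4.2,
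$$\|(Kx)_u\|^2\le\frac N{20}\Big(1+\sum_\theta\omega_\theta^2\Big)+O(\ell\sqrt N)\le\frac N{10}-5\ell^2\sqrt N+O(\ell\sqrt N).$$
Under every $x$, (1) typically gives $\|w\|^2=N+O(\ell\sqrt N)$. Under a mixed $x$, therefore, typically $F=0$. By Lemma 4.3, the $1-\gamma'$ quantile of $\Lambda$ is at most $1/n$ whenever $\gamma'\ge1/n$.

**Pure points.** The dominant point $\theta'$ lies in $\mathcal A_0$, since otherwise $\varphi(x)<\delta$. We can write
$$Kx=(1-\delta)\theta'+\delta q,\qquad q\in K\mathcal X.\tag{6}$$
The mean of $w$ is thus within $2t\delta=o(\varepsilon)$ of some $tU_j$.

The event $F>1$ requires $\sqrt Ng(w)/\|w\|<T+\varepsilon/2$. Since $t\ell/\sqrt N=o(\varepsilon)$, this typically implies $\langle\xi_w,U_j\rangle\le-z_\gamma-\varepsilon/3$. Hence $\mathbb P_x(F>1)\le\gamma-2/n$. For $\gamma'\ge\gamma-1/n$, the quantile of $\Lambda$ is therefore at most $1.1\mu+1/n$.

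**Data from $\mathcal A_2$.** Typically $F=2$, by (1) and Lemma 4.1. Then $\Lambda(\mu,y)\ge1.6\mu-1/n$ exceeds both quantile bounds, simultaneously for all $\mu\ge\delta$. Since the interval always lies in $[0,1]$, (3) follows.

**Data from $\mathcal A_1$.** Typically $F\ge1$, so $\Lambda(\mu,y)>1/n$ for all $\mu\ge\delta$. Acceptance of any such $\mu$ then requires a pure point in $\mathcal B_\eta$.

For $y\in\mathcal G$, every $q\in K\mathcal X$ has $\langle y,q\rangle\le5N$. Expanding (6) gives
$$\|y-Kx\|^2\ge\|y-\theta'\|^2-18\delta N,\qquad\delta N=O(\sqrt n/\ell).$$
Typically, for all $\theta'\in\mathcal A_0$,
$$\|w-\theta'_w\|^2\ge\|\xi_w\|^2-4tT=N-o(\sqrt n).$$
Lemma 4.2 gives the same bound for the $u$-block, and $\theta'_v=0$. A pure point in $\mathcal B_\eta$ therefore forces
$$\|v\|^2\le\chi^2_{n,\eta}-2N+o(\sqrt n)=m+(z_\eta+o(1))\sqrt{2m}.$$
Typically $\|v\|^2=\|\xi_v\|^2+\sqrt{2m\ell}+o(\sqrt m)$. By Cramér's theorem and (4), the last event has probability at most $n^{-1/2}\exp((z_\eta+o(1))\sqrt\ell)$. Since $z_\eta>0$, this bound absorbs $\delta$, and (2) follows. $\square$

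### B.5. Proof of Lemma 4.5

Following Pratt [13], define $\chi(y)=\int_0^1\mathbb P(\mu\notin I\mid y)\,d\mu$. Each mean in $\mathcal A_0$ belongs to both groups of columns, so it is compatible with every $\mu\in[0,1]$. Up to negligible errors, Lemma 4.2 gives
$$\mathbb E_{P_0}\chi\le\beta,\qquad\mathbb E_{P_i}(1-\chi)\le b_i\quad(i=1,2).$$

Split $P_0=P_0'+P_0''$ according to $W=W'+W''$. We have $P_0'\le\gamma P_2$, and $P_0'$ has mass at least $\gamma-n^{-1/8}$. Consequently,
$$0\le\int\chi\,dP_0''\le\beta-\gamma+\gamma b_2+n^{-1/8}+\text{negligible}.$$
This proves the lower bound on $a$.

Let $\bar\chi(v)$ be the average of $\chi$ over $u\sim\mathcal N(0,1.1I)$ and over $w$ drawn from the normalized $W''$. Since $W''$ has mass at least $1-\gamma$, the function $\bar\chi$ is a test of $\mathcal N(0,I_m)$ with level at most $a$. Apply Neyman–Pearson against $\mathcal N(0,(1+\vartheta)I_m)$, which is the law of $v$ under $P_1$. This gives
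$$b_1\ge(1-\gamma)\,\mathbb P\big((1+\vartheta)\chi^2_m\le\chi^2_{m,a}\big)-\text{negligible}.$$
Uniformly for $n^{-1/8}/2\le a\le1/2$, Cramér's theorem gives
$$\chi^2_{m,a}/(1+\vartheta)=m+(z_a-\sqrt\ell+o(1))\sqrt{2m}.$$
A second application of that theorem finishes the proof. $\square$

## C. Proofs of Theorems 3.4 and 3.1

**Theorem 3.4.** Increasing $\beta$ if necessary, assume
$$0<a_0:=(\beta-\gamma)/(1-\gamma)<\eta.$$
If $b_2\ge n^{-1/8}$, then (3) gives a ratio of at least $n^{3/8-o(1)}$. Otherwise $a=a_0+o(1)$, and Lemma 4.5, (2) and (4) give a ratio of at least
$$\exp\big((z_{a_0}-z_\eta-o(1))\sqrt\ell\big).\qquad\square$$

**Theorem 3.1.** Use the construction with $\gamma=\alpha$. The choice $\eta=1/n$ in (3) gives $L\le2\delta$ on $\mathcal A_2$. On $\mathcal A_1$, the oracle length satisfies (2) for every fixed $\eta<\alpha$.

*Part 1.* We may assume $\beta>\alpha$. Then $a_0=(\beta-\alpha)/(1-\alpha)\in(0,\alpha)$. Choose $\eta\in(a_0,\alpha)$ and repeat the preceding proof.

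*Part 2.* If $b_2\ge n^{-1/8}$, we are done. Otherwise $a=O(n^{-1/8})$, so $z_a\ge(1/2-o(1))\sqrt\ell$. Lemma 4.5 then gives $b_1\ge n^{-1/8-o(1)}$, whereas $L\le n^{-1/2+o(1)}$ on $\mathcal A_1$.

*Part 3.* For $I=C_{\eta,\alpha-\eta}$ and $\beta=\alpha$, comparing (2) with Lemma 4.5 forces $\liminf a\ge\eta$. Hence $b_2\ge\eta(1-\alpha)/\alpha-o(1)$. For an arbitrary interval with $\beta<\alpha$, positivity of $a$ gives $b_2\ge(\alpha-\beta)/\alpha-o(1)$. In both cases the regret is at least $b_2/(2\delta)\ge c\sqrt n/\ell^5$. $\square$

## D. Proof of Theorem 3.2

Take any sequence of problems and true parameters with $n\to\infty$. We may pass to subsequences freely. Translate so that $Kx^*=0$ and $y\sim\mathcal N(0,I)$. Let $D\ni0$ be the polyhedral image of the true slice, and write $\lambda(y)$ for the LLR at the true functional value.

Put $z=z_\alpha$, $H=\psi(z)/\alpha$ and $S=(\|y\|^2-n)/\sqrt{2n}$. We use
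$$\Psi(s-z)\le\alpha e^{Hs}\quad(s\in\mathbb R),\qquad\alpha H^2\le0.309,\qquad H-z\le0.474.\tag{7}$$
The first inequality is log-concavity. The others hold at $\alpha=0.1$ and extend to smaller $\alpha$. Indeed, the normal mean excess $H-z$ decreases in $z$, and $d(\alpha H^2)/d\alpha=H(2z-H)>0$ in this range.

Let $A$ be an independent uniform variable, and let $F_\lambda$ be the distribution function of $\lambda(y)$. Define
$$Z=\Psi^{-1}\big((1-A)F_\lambda(\lambda(y)-)+AF_\lambda(\lambda(y))\big).$$
Then $Z\sim\mathcal N(0,1)$, and $Z$ is nondecreasing in $\lambda(y)$ given $A$. The true parameter certifies coverage when $Z<z$ and $\|y\|^2\le\chi^2_{n,\alpha}$.

### D.1. Coverage when the true parameter is outside the Berger–Boos set

Let $\bar y$ be the projection of $y$ on $D$. Projection is 1-Lipschitz, and $\|\bar y\|^2\le\langle\bar y,y\rangle\le\|y\|^2$. The Gaussian Poincaré inequality gives $\operatorname{Cov}(\bar y)\preceq I$ and $\operatorname{Var}\langle\bar y,y\rangle\le4n$.

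We may thus assume that $\langle\bar y,y\rangle/n\to G\in[0,1]$ in $L^2$. Cauchy–Schwarz gives $\mathbb E\|\bar y-\mathbb E\bar y\|^2\ge(G^2-o(1))n$. Therefore
$$\|\mathbb E\bar y\|^2\le(G(1-G)+o(1))n.$$
Set $k=\sqrt{2G/(1-G)}\in[0,\infty]$. We claim that, for fixed $u>0$ and $0\le s<ku$,
$$\mathbb P(Z\le z-u,\ S\le z+s,\ \text{noncoverage})\to0.\tag{8}$$

Choose $c$ with $\sqrt2cG>s$ and $c\sqrt{G(1-G)}<u$. For large $n$, the point $\theta=c\bar y/\sqrt n$ lies in $D$, and
$$(\|y-\theta\|^2-n)/\sqrt{2n}=S-\sqrt2cG+o_P(1).$$
On $\{S\le z+s\}$, up to probability $o(1)$, it is therefore the mean of a parameter in both $\mathcal B_\alpha$ and the true slice.

Write $P_\theta=\mathcal N(\theta,I)$. Let $E$ be the union of the nested sets $\{\lambda<l\}$ that have $P_0$-probability at most $\Psi(z-u)$. If $Z\le z-u$, then $\{\lambda<\lambda(y)\}\subseteq E$. It suffices to show that $P_\theta(E)<1-\alpha$ with probability tending to one, since the quantile at $\theta$ is then at least $\lambda(y)$.

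For $\bar\theta=\mathbb E\theta$, Neyman–Pearson gives
$$P_{\bar\theta}(E)\le\Psi(z-u+\|\bar\theta\|),$$
which is eventually below $1-\alpha$ by a fixed amount. Put $\Delta=\theta-\bar\theta$. With probability $1-o(1)$, $\|\Delta\|\le3c$. An independent copy $\Delta'$ satisfies $\mathbb E\langle\Delta,\Delta'\rangle^2\le c^4/n$.

Suppose that, along a subsequence, the event $\{\|\Delta\|\le3c,\ P_\theta(E)\ge1-\alpha\}$ had probability bounded away from zero. Mix $P_\theta$ conditionally on this event. The chi-squared divergence of the mixture from $P_{\bar\theta}$ is $\mathbb Ee^{\langle\Delta,\Delta'\rangle}-1$, with both copies conditioned. It tends to zero by bounded convergence, contradicting the gap on $E$. This proves (8).

If $k\ge2$, take $u=1/(4H)$ and let $s\uparrow2u$. By (7), (8) and a union bound, the limiting coverage is at least
$$1-\alpha(e^{1/4}+e^{-1/2})\ge1-1.9\alpha\ge(1-\alpha)^2.$$
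From now on, assume $k<2$.

### D.2. Conditioning on the normal ray

Write $y=\bar y+t\nu$ with $\|\nu\|=1$, and put $h=\langle\bar y,\nu\rangle\ge0$. Then
$$t(t+h)=(1-G+o_P(1))n,\qquad t+h\le\|y\|.$$
In particular, $y\notin D$ with probability tending to one. Since $t$ is a 1-Lipschitz function of $y$, we may assume that, in probability,
$$t/\sqrt n\to a_1>0,\qquad(t+h)/\sqrt n\to a_2\ge a_1,\qquad a_1a_2=1-G.$$

Along a ray, $\lambda=t^2-d(t)^2$, where the distance $d(t)$ to the full model is 1-Lipschitz and at most $t$. Hence $\lambda$ is nondecreasing in $t$.

Condition on $\omega=(\bar y,\nu,A)$. As in chi-bar-squared theory [16], decompose space by the faces of $D$, and use polar coordinates in each normal cone. If the face containing $\bar y$ in its relative interior has codimension $j$, the conditional density of $t$ is proportional to
$$t^{j-1}e^{-(t+h)^2/2},\qquad t>0.$$
Its mode $t_0$ satisfies $t_0(t_0+h)=j-1$. The second derivative of its logarithm is $-1-t_0(t_0+h)/t^2\le-1$, so $t-t_0=O_P(1)$. On bounded neighborhoods of $t_0$, this second derivative tends in probability to $-(1+a_2/a_1)$.

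By dominated convergence, the conditional law of $Y=\sqrt{1+a_2/a_1}\,(t-t_0)$ approaches $\mathcal N(0,1)$ in total variation, in probability. Let $M$ be the value of $S$ at $t_0$. Then
$$S=M+\sigma Y+o_P(1),\qquad\sigma^2=\frac{2a_1a_2^2}{a_1+a_2}\ge1-G.$$
Since $S\Rightarrow\mathcal N(0,1)$, characteristic functions show that $\sigma\le1$ and $M\Rightarrow\mathcal N(0,\rho^2)$, where $\rho^2=1-\sigma^2$. Thus
$$\tau:=\rho/\sigma\le k/\sqrt2.$$

By monotonicity, the event $W_u=\{Z>z-u\}$ has the form $\{Y>c_u(\omega)\}$ outside $D$, up to a null set, with $c_u\in[-\infty,\infty]$. Pass to a joint weak limit of $Y$, $M$ and the $c_u$ for rational $u\ge0$. In the limit, redefine $\omega=(M,(c_u))$. Then:

- $Y$ is standard normal and independent of $\omega$, and $S=M+\sigma Y$;
- the events $W_u$ increase with $u$ and have probability $\Psi(u-z)$;
- given $\omega$, each $W_u$ is increasing in $S$.

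Extend $W_u$ to irrational $u$ by intersection over larger rationals. The boundaries of the events in (8) have probability zero in the limit. Applying (8) to finite unions, and then using monotone convergence, shows that the limiting coverage is at least
$$\mathbb P(W_0^c,\ S\le z)+\mathbb P\big(S>z,\ W^c_{(S-z)/k}\big).\tag{9}$$
The second term is omitted if $k=0$.

### D.3. The limiting inequality

Put $\zeta=\mathbb P(W_0\mid S>z)$. The first term of (9) is $1-2\alpha+\alpha\zeta$, so we may assume $\zeta<\alpha$. We show that the second term makes up the deficit.

**The deficit.** Given $\omega$, the events $W_0$ and $\{S>z\}$ are both increasing in $Y$, and hence positively correlated. The conditional probability of $\{S>z\}$ increases with $M$. For $\rho>0$, rearrangement gives
$$\alpha\zeta\ge\mathbb P(M<-\rho z,\ S>z)=\alpha^2-\int_0^\rho\frac{e^{-z^2/(1-r)}}{2\pi\sqrt{1-r^2}}\,dr\ge\alpha^2-\psi(z)^2\tau.$$
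The equality is Plackett's formula for bivariate normal probabilities, and the last step uses $\arcsin\rho\le\tau$. For $\rho=0$, positive correlation gives the final bound directly. By (7),
$$\alpha-\zeta\le0.22k.\tag{10}$$
In particular, $k>0$.

**The second term.** Given $S=s$, we have $M\sim\mathcal N(\rho^2s,\rho^2\sigma^2)$, while the law of $\omega$ given $M$ is unchanged. The conditional laws of $\omega$ at $s$ and $s'$ are therefore within $\tau|s-s'|/\sqrt{2\pi}$ in total variation. Since $W_u$ is increasing in $S$,
$$\mathbb P(W_u\mid S=s')\ge\mathbb P(W_u\mid S=s)-\frac{\tau(s'-s)}{\sqrt{2\pi}}\qquad(s'>s).$$

Fix $s>z$ and $u=(s-z)/k$, and average this inequality over $S=s'>s$. The mean excess above $s$ is at most $H-z$, so (7) yields
$$\mathbb P(W_u\mid S=s)\le0.14k+\frac{\mathbb P(W_u,\ S>z)}{\mathbb P(S>s)}.$$
Put $b=\mathbb P(S>s)/\alpha$. By (7), $b\le e^{-H(s-z)}$ and
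$$\mathbb P(W_u,\ S>z)\le\alpha\zeta+\Psi(u-z)-\alpha\le\alpha(\zeta+b^{-1/k}-1).$$

Evaluated at $s=S$, the variable $b$ is uniform on $(0,1)$ given $S>z$. The second term of (9), divided by $\alpha$, is thus at least
$$\int_{e^{-k/2}}^1\Big(1-0.14k-\frac{\zeta+b^{-1/k}-1}b\Big)db\ \ge\ f(k)-\frac{\zeta k}2,$$
where
$$f(k)=(1-0.14k)(1-e^{-k/2})-0.15k.$$

The function $f$ is concave on $[0,2]$, with $f(0)=0$, $f(0.37)>0.104$ and $f(2)>0.155$. Hence $f(k)\ge\min(0.1,0.27k)$. On the other hand, (10), $k<2$ and $\zeta<\alpha\le0.1$ give
$$\alpha-\zeta+\zeta k/2\le\min(0.1,0.27k).$$
The second term of (9) is therefore at least $\alpha(\alpha-\zeta)$. The limiting coverage is at least $1-2\alpha+\alpha^2$, as claimed. $\square$
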